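Claude

*Autonomous unpublished manuscript*

MATHEMATICS

# A SHORT PROOF OF BRUDNO'S THEOREM ON THE LURIE METHOD OF DIFFERENTIAL RENTS

**Statement of the problem.** Supplier $i$ holds $M_i$ units of a product, consumer $k$ requires $A_k$ units, and sending one unit from $i$ to $k$ costs $a_{ik}$. The data are real numbers with

$$\sum M_i=\sum A_k;\qquad M_i>0,\quad A_k>0,\quad a_{ik}\ge 0\qquad (1\le i\le m;\ 1\le k\le n). \tag{1}$$

One seeks the cheapest way to meet all demands. Brudno's theorem ([2], Theorem 7) says that Lurie's method of differential rents [1] finds it, with monotone progress, in a number of cycles bounded in terms of $m$ and $n$. We give a self-contained proof of the whole theorem, with the explicit bound $2^{m+n}$. Only (1) is assumed, and ties may be broken arbitrarily.

The route outlined in [2] passes through two lemmas and six auxiliary theorems, and tracks a perturbation of one supply along an alternating chain of cells. The usual analysis of the related primal–dual methods [3, 4] labels rows and columns along alternating paths and shows that either the flow or the labelled set grows. The flow-based auction of [5] likewise uses a minimum cut found by searching a residual network. To apply that approach here, one proves the augmenting-path criterion, identifies the labelled rows with the deficient ones, and checks that the labels survive each cycle.

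We keep the classical measure of progress, but replace this apparatus by one choice: *a maximal distribution that leaves as many consumers unsatisfied as possible.* Its structure follows from a transfer between two cells, and the same distribution then proves both monotonicity assertions in the next cycle. No alternating path, minimax theorem or duality theorem is invoked.

The two lemmas below are classical in content. Lemma 1 is Theorem 2 of [2], proved by the standard exchange argument. Lemma 2 gives a weighted König–Egerváry equality and a block of the kind studied by Dulmage and Mendelsohn [6]. The idea of a maximum flow that saturates as little as possible goes back to the averaging argument of Ford and Fulkerson [7]. The contribution of this note is the short proof of Brudno's theorem obtained from that idea.

**Notation.** Suppliers are the rows and consumers the columns of an $m\times n$ table. A *system of circles* $s$ is a set of cells. We also regard it as a bipartite graph, in which the circle $(i,k)$ joins row $i$ to column $k$. The equality of the sums in (1) is not used before the description of the method.

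**Definition 1 (strikability).** A numbering of the circles is *striking* if each circle is the last one in its row or the last one in its column. A system is *strikable* if it has such a numbering.

**Algorithm A1 (striking).** *Repeatedly delete a circle that is alone in its row or in its column. Number the circles in the order of deletion.*

A nonempty forest has a pendant edge, so on a forest A1 always produces a striking numbering. Conversely, in any numbering the first edge of a circuit meets later edges at both ends. Thus the strikable systems are exactly the forests.

**Definition 2 (distribution).** A *distribution on* $s$ is a nonnegative matrix $x$, zero outside $s$, whose *remainders*

$$\mu_i=M_i-\sum_k x_{ik},\qquad \alpha_k=A_k-\sum_i x_{ik}$$

are nonnegative. Column $k$ is *open* if $\alpha_k>0$. The distributions on $s$ form a nonempty compact set, so the *total delivery* $\sum x_{ik}$ has a largest value $V(s)$. Distributions attaining it are *maximal*.

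**Algorithm A2 (distribution in order).** *Start from $x=0$. Visit the circles in order, and give each the smaller of the current remainders of its row and its column.*

**Lemma 1.** *For a striking numbering, A2 produces a maximal distribution.*

*Proof.* We use induction on the number of circles, allowing zero supplies and demands. The empty system is trivial. Let $(i,k)$ be the first circle; by symmetry, assume it is alone in its row. A2 gives it $t=\min(M_i,A_k)$.

Choose a maximal $x$ with $x_{ik}$ as large as possible. If $x_{ik}<t$, increase $x_{ik}$ by a small $\varepsilon>0$ and, if column $k$ was not open, decrease another positive entry of that column by $\varepsilon$. This gives a distribution with no smaller total, contrary to the choice of $x$. Hence $x_{ik}=t$. The other entries of $x$ form a distribution on the remaining circles, with $M_i$ and $A_k$ reduced by $t$. By induction, the rest of A2 delivers at least as much as they do. ∎

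**Definition 3 (character of suppliers).** Let $\delta>0$. Row $i$ is *deficient* for $s$ if replacing $M_i$ by $M_i+\delta$ increases $V(s)$, and *surplus* otherwise. A circle has the character of its row.

Lemma 2 will show that the value of $\delta$ is immaterial. Note first:

> (∗) *If a maximal distribution leaves column $k$ open, then every row with a circle in column $k$ is deficient.*

Indeed, the extra supply allows the delivery in that circle to grow by $\min(\delta,\alpha_k)$.

**Lemma 2.** *Among the maximal distributions on $s$, let $x$ have the greatest number of open columns. Let $K$ be the set of these columns, and $D$ the set of rows having a circle in a column of $K$. Then:*

*a) each row of $D$ delivers its whole supply, and delivers only to columns of $K$;*

*b)* $\displaystyle V(s)=\sum_{i\in D}M_i+\sum_{k\notin K}A_k$;

*c) $D$ is the set of deficient rows, and $K$ is the set of columns without surplus circles.*

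*Proof.* a) Let $(i,k)$ be a circle with $k\in K$. Then $\mu_i=0$, since otherwise $x_{ik}$ could be increased. Suppose $x_{il}>0$ for some $l\notin K$. Move an amount $0<\varepsilon<\min(x_{il},\alpha_k)$ from $(i,l)$ to $(i,k)$. The row sums are unchanged, the columns of $K$ stay open, and $l$ becomes open. This contradicts the choice of $x$.

b) Only rows of $D$ can deliver to $K$, so by a) the columns of $K$ together receive $\sum_{i\in D}M_i$. Every other column $k$ receives $A_k$.

c) The rows of $D$ are deficient by (∗). Every circle lies in a row of $D$ or in a column outside $K$. Hence the right side of b) bounds the total of every distribution on $s$, however large the supplies outside $D$ are made. So the rows outside $D$ are surplus, and the columns of $K$ have no surplus circles. A column $k\notin K$ receives $A_k>0$, all of it from surplus rows by a), and therefore has a surplus circle. ∎

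**The method of differential rents.** Assume (1). Put $a^1=a$, and form $s^1$ by circling one smallest entry in each column. Cycle $p$ consists of the following steps, numbered as in [2]. The first cycle omits $1^0$.

**$1^0$. New circles.** Characters in this step refer to $s^{p-1}$. Choose a cell $(i',k')$ that lies in a surplus row, lies in a column without surplus circles, and is minimal in its column of $a^p$. Erase from $s^{p-1}$ every deficient circle that shares a column with a surplus circle. Add $(i',k')$ to obtain $s^p$.

**$2^0$. Numbering.** Apply A1 to $s^p$.

**$3^0$. Distribution.** Apply A2. Stop if the whole product has been distributed.

**$4^0$. Characters.** Determine the deficient rows of $s^p$. By Lemma 1, one more run of A2 for each row suffices. Only the outcome of this step matters below.

**$5^0$. Rents.** Let $c^p_k=\min_i a^p_{ik}$. Let $\Delta^p$ be the least value of $a^p_{ik}-c^p_k$ over surplus rows $i$ and columns $k$ without surplus circles. Obtain $a^{p+1}$ from $a^p$ by adding $\Delta^p$ throughout each deficient row.

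**Theorem** (Brudno). *Under assumption (1), and for any choices made in the method:*

*1) every step can be carried out, and every system $s^p$ is strikable;*

*2) the amount distributed never decreases from one cycle to the next, and when it stays the same, the set of deficient suppliers strictly grows;*

*3) the whole product is distributed within $2^{m+n}$ cycles;*

*4) the final distribution minimizes the total transportation cost.*

*Proof.* 1) We show by induction that *$s^p$ is a forest whose circles lie on column minima of $a^p$.* This holds for $s^1$, which has one circle in each column. Suppose it holds for $p$. Then A1 succeeds, and by Lemma 1 cycle $p$ distributes $V(s^p)$. Suppose the method does not stop, and take $x,K,D$ from Lemma 2 for $s^p$.

Since $V(s^p)<\sum M_i=\sum A_k$, the distribution $x$ has an open column and a row with positive remainder. By a), that row is outside $D$. By c),

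$$\Delta^p=\min_{i\notin D,\ k\in K}\,(a^p_{ik}-c^p_k),$$

so $\Delta^p$ is defined and nonnegative.

In a column $k\in K$, all entries of $a^{p+1}$ are at least $c^p_k+\Delta^p$. Equality holds at its circles, since they lie in rows of $D$. Equality also holds at any cell attaining $\Delta^p$, so the next step $1^0$ has a cell to choose.

Whichever cell $(i',k')$ is chosen, c) shows that $i'\notin D$ and $k'\in K$, and that the erased circles are exactly those with $i\in D$, $k\notin K$. The surviving circles in columns outside $K$ thus lie in rows outside $D$. Their prices are unchanged and no price has fallen. Hence all circles of $s^{p+1}$ lie on column minima of $a^{p+1}$.

Every surviving circle has both ends or neither end in the vertex set $D\cup K$. The new circle has exactly one end there, so it lies on no circuit. Hence $s^{p+1}$ is a forest.

2) By a), $x$ vanishes on the erased circles. It is therefore a distribution on $s^{p+1}$, and $V(s^{p+1})\ge V(s^p)$. If equality holds, $x$ is maximal on $s^{p+1}$ too. Every row of $D\cup\{i'\}$ has a circle of $s^{p+1}$ in a column of $K$, which $x$ leaves open. By (∗), all these rows are deficient for $s^{p+1}$.

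3) Lemma 2 assigns to each cycle a pair of sets $(D,K)$, and by b) these sets determine the pair of numbers $(V(s^p),|D|)$. By 2), that pair of numbers strictly increases in lexicographic order. So none of the $2^{m+n}$ possible pairs $(D,K)$ occurs twice. By 1), the method can end only by distributing the whole product.

4) Let $p$ be the last cycle. Step $5^0$ only adds constants to rows, so $a^p_{ik}=a_{ik}+r_i$ for some numbers $r_i$. Every plan $y\ge0$ with row sums $M_i$ and column sums $A_k$ satisfies

$$\sum_{i,k}a_{ik}y_{ik}=\sum_{i,k}a^p_{ik}y_{ik}-\sum_i r_iM_i\ \ge\ \sum_k c^p_kA_k-\sum_i r_iM_i .$$

The right side does not depend on $y$. The final distribution is such a plan, and it attains equality because it uses only column minima of $a^p$. ∎

A cycle needs one run of A1, at most $m+1$ runs of A2, and $O(mn)$ further operations. The total number of arithmetic operations and comparisons is therefore also bounded in terms of $m$ and $n$.

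**Example.** The distribution $x$ of Lemma 2 belongs only to the proof. The method does not need it, and it may differ from the output of A2. Table 1 shows such a distribution in each cycle of the example in [2], where

$$M=(1,2,1),\qquad A=(1,1,2),\qquad a=\begin{pmatrix}3&1&2\\6&1&3\\4&0&1\end{pmatrix}.$$

The cell $(i,k)$ is written $ik$.

Table 1

| $p$ | $s^p$ | nonzero entries of $x$ | $K$ | $D$ | $V(s^p)$ | $\Delta^p$ |
|---|---|---|---|---|---|---|
| 1 | 11, 32, 33 | $x_{11}=1,\ x_{32}=x_{33}=\frac12$ | 2, 3 | 3 | 2 | 1 |
| 2 | 11, 12, 32, 33 | $x_{11}=x_{12}=\frac12,\ x_{33}=1$ | 1, 2, 3 | 1, 3 | 2 | 0 |
| 3 | 11, 12, 22, 32, 33 | $x_{11}=x_{22}=x_{33}=1$ | 3 | 3 | 3 | 0 |
| 4 | 11, 12, 13, 22, 33 | $x_{11}=x_{13}=\frac12,\ x_{22}=x_{33}=1$ | 1, 3 | 1, 3 | 3 | 1 |
| 5 | 11, 13, 22, 23, 33 | $x_{11}=x_{22}=x_{23}=x_{33}=1$ | ∅ | ∅ | 4 | |

In cycles 2 and 4 the total does not grow. The preceding $x$ is then still maximal, and the new circle joins row 1 to one of its open columns, which makes that row deficient. The final plan costs 8.

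**References**

1. A. V. Aleksandrov, A. L. Lur'e, Yu. A. Oleinik, *Automobile Transport*, No. 6 (1959), as cited in [2].
2. A. L. Brudno, Lur'e's method of differential rents for determining the optimum transportation plan, *Dokl. Akad. Nauk SSSR* **131**, No. 6, 1238–1241 (1960).
3. H. W. Kuhn, The Hungarian method for the assignment problem, *Naval Res. Logist. Quart.* **2**, 83–97 (1955).
4. L. R. Ford, D. R. Fulkerson, Solving the transportation problem, *Management Sci.* **3**, 24–32 (1956).
5. K. Eickhoff, S. T. McCormick, B. Peis, N. Rieken, L. Vargas Koch, A flow-based ascending auction to compute buyer-optimal Walrasian prices, *Networks* (2024), doi:10.1002/net.22218; arXiv:2304.14262.
6. A. L. Dulmage, N. S. Mendelsohn, Coverings of bipartite graphs, *Canad. J. Math.* **10**, 517–534 (1958).
7. L. R. Ford, D. R. Fulkerson, Maximal flow through a network, *Canad. J. Math.* **8**, 399–404 (1956).
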